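\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newcommand{\fmp}{\textsf{MCES-FMP}}
\newcommand{\mcesp}{\textsf{MCES-P}}
\newcommand{\hD}{\widehat{\Delta}}

\title{A Short Proof of the PALO Guarantee for Heterogeneous Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the probably approximately locally optimal (PALO) guarantee for \fmp{}, the team learning method of Ceren, Doshi and He. The proof applies Hoeffding's inequality once and takes a union bound, with no classification of the errors that agents can make. It keeps the published sample bound and thresholds, and needs one inequality between the team size, horizon and discount factor. We show that this inequality is necessary: without it, the published guarantee is false. Averaging as many trajectories per sample as there are agents restores the guarantee for all parameters, by the same proof. Local optimality here means that no neighbor improves every agent by more than $\epsilon$. We show that no learner can meet a stronger reading of the original wording.
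\end{abstract}

\section{Introduction}

We study a team of $Z$ agents that improves its policy by trial and error in an unknown, partially observable environment. The agents share a reward but pay separate costs. Two robots carrying a load, for example, both gain from delivering it, yet a faster route may drain the battery of only one. \fmp{}~\cite{cdh} changes the team's policy only when the samples indicate that every member gains.

The main theorem about this method is Proposition~3 of Ceren, Doshi and He~\cite{cdh}. It asserts that, with probability $1-\delta$, every change benefits every agent and the search stops at an $\epsilon$-local optimum. The argument outlined there separates mistaken changes from mistaken stops, accounts for the ways in which several agents can commit them, and factors the neighborhood by agent. The resulting bounds contain $2Z$-th roots.

Our first contribution is a proof that needs none of these steps. A $2Z$-th root inside a logarithm is just a factor in Hoeffding's exponent. Once it is moved there, the published thresholds are ordinary confidence radii, and the whole theorem follows from the event that all estimates lie within them. The agents' rewards may be arbitrarily correlated.

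Our second contribution is to show that the theorem cannot be proved without qualification. Our statement differs from the printed one in two ways, and both are forced.
\begin{enumerate}
\item For horizon $T$ and discount $\gamma$, we prove the guarantee with the published constants and one trajectory per sample when
\[
T\ \ge\ \sqrt Z\,(\gamma+\gamma^2+\dots+\gamma^{T-1}).
\]
For every other $(Z,T,\gamma)$ there is a counterexample. With $Z$ trajectories per sample, the same constants always work (Propositions~\ref{prop:main} and~\ref{prop:sharp}).
\item The original says that if a neighbor of the final policy gives one agent a gain above $\epsilon$, then another agent does ``worse''. We prove that another agent gains at most $\epsilon$. If ``worse'' is instead taken to mean an actual loss, then no learner has the stated guarantee (Proposition~\ref{prop:literal}).
\end{enumerate}
The proof of the guarantee is in Section~\ref{sec:proof} and does not depend on the two negative results.

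\section{Background on PALO Learning}

Greiner's PALO~\cite{greiner} is hill climbing with estimated values. In stage $m=1,2,\dots$ it takes up to $k_m$ samples of the current solution and its neighbors. It moves when a neighbor is confidently better, and stops when it is confident that none is better by more than $\epsilon$. The failure probability $\delta\in(0,1)$ is divided among the stages. Following~\cite{cdh}, we use $\delta_m=6\delta/(9.872\,m^2)$, so that $\sum_{m\ge1}\delta_m<\delta$. Perkins' \mcesp{}~\cite{perkins} applies this scheme to partially observable Markov decision processes (POMDPs). It compares two policies by the rewards that follow the point at which they differ.

The only outside result needed for the guarantee is Hoeffding's inequality~\cite{hoeffding}. If $X$ is a sum of $n$ independent random variables, each confined to an interval of length $W$, then for $u>0$,
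\begin{equation}\label{eq:hoeffding}
\Pr\bigl(|X-\mathbb EX|>u\bigr)\le 2\exp\bigl(-2u^2/(nW^2)\bigr).
\end{equation}

\section{Related Work}

The closest work is~\cite{cdh} and Ceren's dissertation~\cite{thesis}. Theorem~4 of the dissertation restates the guarantee and describes local optimality, as we do, in terms of neighbors that are better for all agents. There is also a later journal article~\cite{journal}. We have not consulted that article, the supplement of~\cite{cdh} or the appendix of~\cite{thesis}. Our comparison of proofs rests on the outline in~\cite{cdh}.

The stagewise error budget and the two tests are Greiner's, and the scoring of trajectories is Perkins'. Arguing from a single event on which all confidence intervals hold is standard for bandits~\cite{evendar}. Approximate Pareto optimality under vector rewards has also been studied in that setting~\cite{auer,kone}. We claim none of these ideas. What we add is the reduction of the constants of~\cite{cdh} to this standard argument, and the exact range in which they are valid.

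\section{Teams with Factored Rewards}\label{sec:teams}

Consider a multiagent POMDP with finite sets of joint actions $A=A_1\times\dots\times A_Z$ and joint observations $\Omega$, where $|A|\ge2$. The horizon is $T\ge2$ and the discount is $\gamma\in(0,1)$. In state $s$, agent $i$ receives $R_i(s,a_i)+R_G(s,a)$, the sum of a local and a global term. Each agent's rewards lie in an interval of length $\rho>0$. We shift them, if necessary, so that this interval contains $0$. The shift changes no difference of values.

A \emph{history} is a sequence of between $1$ and $T-1$ joint observations, so there are $h=\sum_{t=1}^{T-1}|\Omega|^t$ histories. A policy $\pi=\langle\pi_1,\dots,\pi_Z\rangle$ gives each agent an action at each history. The opening action is held fixed, in keeping with the neighborhood count in~\cite{cdh}. Let $V_i(\pi)$ be agent $i$'s expected discounted reward over steps $0,\dots,T-1$.

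Write $\pi\gets(o,a)$ for the policy that plays the joint action $a$ at history $o$ and otherwise follows $\pi$. It is a \emph{neighbor} of $\pi$ if $a\ne\pi(o)$. There are $M=h(|A|-1)$ neighbors. The parameters of~\cite{cdh}, taken at their largest over the agents, are
\[
N=h\max_i|A_i|,\qquad \Lambda=2T\rho .
\]
Note that $N\ge2$ and $M\le N^Z$.

Agent $i$'s \emph{score} at $o$ on a trajectory is the part of its discounted reward collected after $o$, and is $0$ if $o$ does not occur. Scores lie in an interval of length
\[
W=\rho\,(\gamma+\dots+\gamma^{T-1}).
\]
The policies $\pi$ and $\sigma=\pi\gets(o,a)$ act identically unless and until $o$ occurs. Their expected scores at $o$ therefore differ by exactly agent $i$'s \emph{gain},
\[
\Delta_i(\sigma)=V_i(\sigma)-V_i(\pi).
\]

\section{PALO Bounds for Factored Rewards}

We first specify the learner, then state and prove its guarantee.

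\subsection{Unanimous Transformation of Policies}

Fix $\epsilon>0$. The sample bound and thresholds of~\cite{cdh} are
\[
k_m=\left\lceil \frac{2\Lambda^2}{\epsilon^2}\ln\frac{N\sqrt[2Z]{4Z-2}}{\sqrt[2Z]{\delta_m}}\right\rceil,
\qquad
\theta_{m,p}=\frac{\Lambda}{\sqrt{2p}}\sqrt{\ln\frac{N\sqrt[2Z]{(4Z-2)(k_m-1)}}{\sqrt[2Z]{\delta_m}}}
\]
for $1\le p<k_m$, together with $\theta_{m,k_m}=\epsilon/2$. With $\beta_m=\delta_m/((4Z-2)N^{2Z})$, the same numbers read
\begin{equation}\label{eq:constants}
k_m=\left\lceil\frac{\Lambda^2}{Z\epsilon^2}\ln\frac1{\beta_m}\right\rceil,
\qquad
\theta_{m,p}^2=\frac{\Lambda^2}{4Zp}\ln\frac{k_m-1}{\beta_m}\quad(p<k_m).
\end{equation}

Let $\pi=\pi^m$ be the policy in stage $m$. A \emph{sample} of $(o,a)$ records each agent's average score at $o$ over $b$ fresh, independent trajectories of $\pi\gets(o,a)$. The original method has $b=1$. The learner collects up to $k_m$ samples of each pair $(o,a)$, in any order, possibly adaptively.

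For a neighbor $\sigma=\pi\gets(o,a)$, let $\hD_i(\sigma,p)$ be agent $i$'s mean over the first $p$ samples of $(o,a)$ minus its mean over the first $p$ samples of $(o,\pi(o))$. This is the difference of Q-values tested in~\cite{cdh}. At count $p$, the neighbor
\begin{align*}
\text{\emph{passes}}\quad&\text{if }\ \hD_i(\sigma,p)>\theta_{m,p}\ \text{ for every } i,\\
\text{is \emph{dismissed}}\quad&\text{if }\ \hD_i(\sigma,p)\le\epsilon-\theta_{m,p}\ \text{ for some } i.
\end{align*}
The learner may adopt any neighbor that has passed as $\pi^{m+1}$, and may stop once every neighbor has been dismissed. At $p=k_m$ the two tests are complementary. So one of these options is available by the time sampling is complete, and the learner must then take one. This covers the early stopping rule of~\cite{cdh}, and any more cautious rule.

We take the adopted joint action to be the one that was tested, with samples counted per joint action and compared against the current joint policy. The pseudocode of~\cite{cdh} could also be read as combining the agents' separate best replies, but that fails even with exact values. If two agents earn $1$ when their binary actions differ and $0$ otherwise, simultaneous best replies cycle between $(0,0)$ and $(1,1)$.

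\subsection{The Guarantee and Its Proof}\label{sec:proof}

\begin{prop}\label{prop:main}
Suppose that
\begin{equation}\label{eq:condition}
b\Lambda^2\ge4ZW^2 .
\end{equation}
With probability at least $1-\delta$, \fmp{} visits finitely many policies $\pi^1,\dots,\pi^m$ and stops, and
\begin{enumerate}
\item[(i)] $V_i(\pi^{j+1})>V_i(\pi^j)$ for every agent $i$ and every $j<m$;
\item[(ii)] for every neighbor $\sigma$ of $\pi^m$, some agent $i$ has $V_i(\sigma)\le V_i(\pi^m)+\epsilon$.
\end{enumerate}
\end{prop}

For $b=1$, Eq.~\ref{eq:condition} is the inequality in the introduction. For $b=Z$ it always holds, because $\Lambda\ge2W$.

\begin{proof}
Condition on the run up to the start of stage $m$. Draw all the samples of that stage in advance, so that the learner only chooses the order in which to see them. Call the stage \emph{accurate} if
\[
|\hD_i(\sigma,p)-\Delta_i(\sigma)|\le\theta_{m,p}
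\qquad\text{for all agents $i$, neighbors $\sigma$ and counts $p\le k_m$.}
\]
The quantity $bp\,\hD_i(\sigma,p)$ is a signed sum of $2bp$ independent scores and has mean $bp\,\Delta_i(\sigma)$. By Eqs.~\ref{eq:hoeffding}, \ref{eq:condition} and~\ref{eq:constants}, in that order, a given triple $(i,\sigma,p)$ violates accuracy with probability at most
\[
2e^{-bp\,\theta_{m,p}^2/W^2}\ \le\ 2e^{-4Zp\,\theta_{m,p}^2/\Lambda^2}\ \le\
\begin{cases}2\beta_m/(k_m-1),&p<k_m,\\ 2\beta_m,&p=k_m.\end{cases}
\]
The sum over all triples is at most $4ZM\beta_m\le2\delta_m/N^Z\le\delta_m$. Since $\sum_m\delta_m<\delta$, with probability at least $1-\delta$ every stage that is reached is accurate.

Suppose this happens. A neighbor that passes has $\Delta_i\ge\hD_i-\theta_{m,p}>0$ for every $i$, which gives~(i). In particular no policy is visited twice. There are finitely many policies and each stage is finite, so the learner stops. At that point every neighbor has been dismissed, and so has $\Delta_i\le\hD_i+\theta_{m,p}\le\epsilon$ for some $i$. This gives~(ii).
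\end{proof}

\paragraph{Variants} The same proof covers the following changes.
\begin{itemize}
\item To keep $b=1$ for all parameters, replace $Z$ by $1$ in Eq.~\ref{eq:constants} and set $\beta_m=\delta_m/(4ZM)$. The role of Eq.~\ref{eq:condition} is then played by $\Lambda\ge2W$, and the sample bound is $\lceil(\Lambda/\epsilon)^2\ln(4ZM/\delta_m)\rceil$.
\item Each agent may use its own reward range in its thresholds, provided $k_m$ is computed from the largest range.
\item To learn the opening action too, admit the empty history. This adds $1$ to $h$ and $\rho$ to $W$.
\item The learner may discard trajectories that miss $o$, omitting unreachable histories, where all gains are zero. Rewards then need no shift. If $o$ has probability $q>0$, the proof applies to $\Delta_i/q$, and the conclusions $\Delta_i/q>0$ and $\Delta_i/q\le\epsilon$ imply the same for $\Delta_i$.
\end{itemize}

\section{Limits of the Guarantee}

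\subsection{Necessity of the Condition}

Eq.~\ref{eq:constants} divides the usual $\ln(1/\delta)$ term by $Z$. When all the noise is in the shared reward, however, $Z$ agents observe no more than one does. This makes Eq.~\ref{eq:condition} necessary, including its constant.

\begin{prop}\label{prop:sharp}
Fix $Z,T,\gamma,\rho$ and $b$ with $b\Lambda^2<4ZW^2$. There are $\epsilon$, $\delta$ and a problem on which, with probability greater than $\delta$, \fmp{} makes a transformation that lowers every agent's value.
\end{prop}

\begin{proof}
Give each agent actions $\{0,1\}$, one observation and no local cost. The state $s\in\{0,1\}$ is a fair coin tossed once per trajectory. The global reward is $\rho s$ if all agents play $0$, and $(1-\eta)\rho s$ otherwise. Let $\pi^1$ always play $0$. For $0<\eta<1$, every neighbor is worse for every agent.

Fix a neighbor $\sigma$ at the history of length one, and put $k=k_1$. All agents have the same estimate $\hD(\sigma,p)$. With the samples drawn in advance, let $E$ be the event that $\hD(\sigma,p)>\epsilon/2$ for all $p\le k$. Eq.~\ref{eq:constants} gives $\theta_{1,p}\ge\epsilon/2$, because $p<k$ implies $p<\Lambda^2\ln(1/\beta_1)/(Z\epsilon^2)$. On $E$, therefore, $\sigma$ is never dismissed and the learner must transform. The event consists of strict inequalities in finitely many coins, so it suffices to show $\Pr(E)>\delta$ for $\eta=0$ and then take $\eta$ small.

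For $\eta=0$ each score is $Ws$. Put $n=bk$, $x=\epsilon/(4W)$ and $j=\lfloor n(\frac12+x)\rfloor+1$, where $\epsilon<2W$. If $j$ of the $n$ coins for $\sigma$ show $1$ and $j$ of the $n$ coins for $\pi^1$ show $0$, then $\hD(\sigma,k)>\epsilon/2$.

We now use the classical rotation argument~\cite{spitzer}. A sequence of $k$ numbers with positive sum has a cyclic shift whose partial sums are all positive: start just after the last minimum of the partial sums, counting the empty sum. Apply this to the $k$ differences of samples, each reduced by $\epsilon/2$. Their joint law is invariant under cyclic shifts, so
\[
\Pr(E)\ \ge\ \frac1k\Pr\bigl(\hD(\sigma,k)>\epsilon/2\bigr)\ \ge\ \frac1k\binom nj^2 4^{-n}\ =\ e^{-2nD(x)+o(n)} .
\]
The last step is Stirling's formula, with
\[
D(x)=(\tfrac12+x)\ln(1+2x)+(\tfrac12-x)\ln(1-2x)=2x^2+O(x^4).
\]
As $\delta\to0$ with $\epsilon$ fixed, $n\sim b\Lambda^2\ln(1/\delta)/(Z\epsilon^2)$. Hence $\Pr(E)\ge\delta^{c+o(1)}$, where $c=2b\Lambda^2D(x)/(Z\epsilon^2)$. As $\epsilon\to0$, $c$ tends to $b\Lambda^2/(4ZW^2)<1$. Choose $\epsilon$ so that $c<1$, and then choose $\delta$ small.
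\end{proof}

Thus the original method can fail with two agents, for instance at $T=5$ and $\gamma=0.99$. For a case that can be checked by hand, take $b=\rho=1$, $Z=100$, $T=2$, $\gamma=0.99$, $\epsilon=1.9$ and $\delta=10^{-5}$. Then $N=2$, $\Lambda=4$ and $k_1=7$, and $\Pr(E)\ge4^{-7}>6\delta$.

\subsection{The Meaning of Local Optimality}

One might want a large gain for one agent to be declined only when another agent gains nothing or loses. This conflicts even with the weak form of~(i).

\begin{prop}\label{prop:literal}
Let $\epsilon>0$ and $\delta<1/3$. No learner that uses sampled trajectories can ensure all of the following with probability at least $1-\delta$ on every problem: it stops; no transformation lowers an agent's value; and every neighbor of its output that gives some agent a gain above $\epsilon$ gives another agent a gain of at most $0$.
\end{prop}

\begin{proof}
Take two agents, $T=2$ and one joint observation. Agent~1 has actions $\{0,1\}$ and agent~2 has one action. The state $s\in\{-1,1\}$ is drawn once per trajectory and has unknown mean $x\in(-1,1)$. Set
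\[
R_G=a_1s,\qquad R_1=-(1+\epsilon/\gamma)(1-a_1),\qquad R_2=0 .
\]
There are two policies. The initial policy $\pi$ plays $0$ at the only history, and $\sigma$ plays $1$. The gains are $\Delta_1(\sigma)=\epsilon+\gamma(1+x)>\epsilon$ and $\Delta_2(\sigma)=\gamma x$.

A learner with the stated guarantee outputs $\pi$ with probability at most $\delta$ when $x>0$, and outputs $\sigma$ with probability at most $\delta$ when $x<0$. The probability of stopping within $n$ trajectories with a given output is a polynomial in $x$. By continuity it is at most $\delta$ at $x=0$, for each output and each $n$. At $x=0$ the learner therefore stops with probability at most $2\delta<1-\delta$, a contradiction.
\end{proof}

\section{Concluding Remarks}

The PALO guarantee for a heterogeneous team follows from one confidence interval per agent, neighbor and sample count. With the published constants, it holds for all problems, $\epsilon$ and $\delta$ exactly when $b\Lambda^2\ge4ZW^2$. Outside that range, either averaging more trajectories or using the first variant in Section~\ref{sec:proof} restores it. Our counterexample to the constants uses small $\delta$, and it does not show that the runs reported in~\cite{cdh}, which use $\delta=0.1$, made any error.

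\end{document}
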